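\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\mathop{\bf Tr}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\BP}{\begin{pmatrix}}
\newcommand{\EP}{\end{pmatrix}}
\newcommand{\mysubsection}[1]{\paragraph{#1.}}

\begin{document}

\title{Sharp Worst-Case Rates for Sparse Covariance Selection\\ via Block-Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the column-by-column method for $l_1$-penalized covariance selection, known as the graphical lasso algorithm, with a penalized diagonal and exact column updates. For an $n\times n$ sample covariance $\Sigma$ and a penalty $\rho$, let $r=1+\max_i\Sigma_{ii}/\rho$ and $T=nr\min\{\sqrt{nr},n\}$. We first show that from any feasible start with objective gap $\Delta$, the gap falls to $\epsilon$ within $1+O(n\Delta+T\log(\Delta/\epsilon))$ sweeps. We then give matching lower bounds. From the default start $\Sigma+\rho I$, and for all large $n$ and $r$, the worst-case linear rate is $1-\Theta(1/T)$, which is $1-\Theta(n^{-3/2})$ at fixed $r$. Over all starts with gap at most $\Delta$, the worst-case number of sweeps is $\Theta(n\Delta+T\log(1/\epsilon))$, provided that $r\ge C\log n$, $\Delta\ge n\log r$ and $\epsilon\le(nr)^{-3}$. We leave open whether the first term is needed for the default start. Choosing columns uniformly at random improves the worst-case rate to $1-\Theta(1/(nr))$ per $n$ updates, in expectation.
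\end{abstract}

\section{Introduction}

Suppose that $n$ Gaussian variables have been observed, and that their sample covariance $\Sigma$ is dense and noisy. Covariance selection, which goes back to Dempster \cite{Dem72}, looks for a nearby covariance matrix with a sparse inverse.

In 2005, Banerjee, d'Aspremont and El Ghaoui \cite{BdEG05} treated this as an $l_1$-penalized maximum likelihood problem. Its dual maximizes a determinant over a box around $\Sigma$, and they proposed solving the dual one column at a time. They found that about four sweeps through the columns were usually enough, and they left the complexity of the method open. Each column update is a lasso regression \cite{BEGd08}. In that form the method became the graphical lasso algorithm of Friedman, Hastie and Tibshirani \cite{FHT08}; see also \cite{MH12}.

In \cite{dBEG08}, linear convergence is deduced from a theorem of Luo and Tseng \cite{LT92}, without an explicit rate, and the number of sweeps is reported to be independent of $n$ in practice. The absence of global rates is pointed out in \cite{GRR12}, which proves one for a proximal gradient method instead. General bounds for cyclic methods, such as \cite{BT13}, need a Lipschitz constant for the gradient, and on level sets of $\log\det$ this constant can be exponential in $n$. Much more is known for quadratic objectives. Sun and Ye \cite{SY21} show that the cyclic order can be $n^2$ times slower than the random order analyzed in \cite{Nes12}, and \cite{GI26} gives global contraction bounds under box constraints. Recently, \cite{Lau26} proved convergence of primal block methods with non-convex penalties.

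Our aim is to find the exact order of the worst case for the unmodified method, with no assumption on sparsity or conditioning. Let $\rho$ be the penalty, suppose that $1+\max_i\Sigma_{ii}/\rho\le r$, and set
\begin{equation}\label{eq:T}
N=nr,\qquad T=N\min\{\sqrt N,\,n\}.
\end{equation}
We show that, for large $n$ and $r$, each further digit of accuracy costs $\Theta(T)$ sweeps in the worst case. With columns drawn at random it costs $\Theta(N)$ sweeps. At a fixed penalty these are $n^{3/2}$ and $n$.

The cyclic method can also have a slow initial phase. The default start has gap at most $n\log r$. If all starts with that guarantee are allowed, then for $r\ge C\log n$ and $\epsilon\le N^{-3}$ the worst-case number of sweeps is
\[
\Theta\big(n^2\log r+T\log(1/\epsilon)\big).
\]
For the default start alone, our bounds on the total number of sweeps match when, in addition to $\epsilon\le N^{-3}$, either $r\ge n^{1/3}$ or $\epsilon\le e^{-\sqrt n}$. In the remaining range we have not been able to decide whether the term $n^2\log r$ is needed.

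The paper proceeds as follows: we recall the method and some of its properties (section \ref{s:prelim}); we state the main results and prove the upper bound (section \ref{s:complexity}); we construct problems that attain its second term (section \ref{s:rate}) and starts that attain its first term (section \ref{s:start}). In section \ref{s:random} we compare with the random order.

\section{Preliminaries}\label{s:prelim}

\mysubsection{Problem setup}
For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\|\cdot\|$ is the operator norm. The letters $C,c$ denote positive absolute constants, which may change from line to line, and $\asymp$ is equality up to such constants. Given $\Sigma\succeq0$ and $\rho>0$, the primal problem is to maximize $\log\det X-\langle\Sigma,X\rangle-\rho\|X\|_1$. Its dual \cite{BdEG05} is to maximize $\log\det W$ over the positive definite matrices in
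\[
\cB=\{W=W^T:\ W_{ii}=\Sigma_{ii}+\rho,\ \ |W_{ij}-\Sigma_{ij}|\le\rho\}.
\]
We call these matrices \emph{feasible}. The solutions satisfy $X^\ast=(W^\ast)^{-1}$, and we write
\[
\gap(W)=\log\det W^\ast-\log\det W.
\]
Let $s=\rho+\max_i\Sigma_{ii}$. An \emph{$(n,r)$-problem} is a pair $(\Sigma,\rho)$ of size $n$ with $s/\rho\le r$. By Hadamard's inequality, the \emph{default start} $\Sigma+\rho I$ has gap at most $n\log r$.

\mysubsection{The algorithm}
An \emph{update} of variable $j$ maximizes $\log\det W$ over row and column $j$, with the other entries fixed. Equivalently, it minimizes $w^TW_{-j}^{-1}w$ over the box. Here $w$ is the off-diagonal part of column $j$, and $W_{-j}$ omits row and column $j$. A \emph{sweep} updates every variable once. All updates are exact.

\begin{lemma}\label{l:kkt}
Let $W$ be feasible. The update of $j$ produces the column $w=W_{-j}\beta$ if and only if $w$ lies in the box and $w_i=\Sigma_{ij}-\rho\sign\beta_i$ whenever $\beta_i\neq0$. The new matrix $W'$ is feasible, and its inverse $X'$ satisfies
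\begin{equation}\label{eq:kkt}
X'_{ij}(V-W')_{ij}\le0\qquad\text{for all $i$ and all $V\in\cB$}.
\end{equation}
\end{lemma}

\begin{proof}
The gradient of $w^TW_{-j}^{-1}w$ is $2\beta$, which gives the first claim. The Schur complement $W_{jj}-w^T\beta$ does not decrease, so $W'\succ0$. Column $j$ of $X'$ is a positive multiple of $e_j-\beta$.
\end{proof}

If $z$ has covariance $W$, the update replaces $z_j$ by $\beta^Tz_{-j}$ plus independent noise, keeping its variance. We say that $j$ is \emph{regressed} on the support of $\beta$. We also use the rank-two formula
\begin{equation}\label{eq:det}
\frac{\det(W+e_j\delta^T+\delta e_j^T)}{\det W}=(1+\delta^TXe_j)^2-X_{jj}\,\delta^TX\delta,\qquad X=W^{-1}.
\end{equation}

\mysubsection{Duality and bounds}
Let $W$ be feasible, $X=W^{-1}$ and $V=\Sigma+\rho\sign(X)\in\cB$. The duality gap at $W$ is
\begin{equation}\label{eq:dual}
\langle X,V-W\rangle=\langle\Sigma,X\rangle+\rho\|X\|_1-n\ \ge\ \rho\|X\|_1-n.
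\end{equation}
In particular $\|X^\ast\|\le\|X^\ast\|_1\le n/\rho$.

Optimality gives $\langle X^\ast,W-W^\ast\rangle\le0$. Hence $\gap(W)\ge\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $X^\ast W$. We have $\max_i|\lambda_i-1|\ge\|W-W^\ast\|_\infty/s$, and $x-\log(1+x)\ge x^2/6$ for $-1<x\le2$. Therefore
\begin{equation}\label{eq:gaplow}
\gap(W)\ge\frac{\|W-W^\ast\|_\infty^2}{6s^2},\qquad
\gap(W)\ge-1-\log\frac{n\lambda_{\min}(W)}{\rho}.
\end{equation}

Two more facts are used in the examples. If the variables split into two groups and $|\Sigma_{ij}|\le\rho$ between them, then $W^\ast$ vanishes between them, by Fischer's inequality. A variable with a zero row in $\Sigma$ that starts uncorrelated with the others stays so and has no effect. We may therefore \emph{pad} a problem to size $n$.

\section{Complexity}\label{s:complexity}

\mysubsection{Main results}
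Recall $N$ and $T$ from (\ref{eq:T}). The upper bound allows a different order in each sweep. The lower bounds use one fixed order.

\begin{theorem}\label{t:upper}
On an $(n,r)$-problem, suppose that a sweep from a feasible point ends at $W$ and increases $\log\det$ by $g$. Then
\[
g\ \ge\ \min\Big\{\frac{2^{-14}}{n},\ \frac{\gap(W)}{1000\,T}\Big\}.
\]
From a start with gap at most $\Delta$, the gap is therefore at most $\epsilon\in(0,\Delta)$ after $1+C(n\Delta+T\log(\Delta/\epsilon))$ sweeps.
\end{theorem}

\begin{theorem}\label{t:rate}
For all $n,r\ge C$ there is an $(n,r)$-problem on which, after any number $K\ge1$ of sweeps from the default start,
\[
\|W-W^\ast\|_\infty\ge c\rho\,e^{-CK/T}\qquad\text{and}\qquad\gap(W)\ge c\,r^{-2}e^{-CK/T}.
\]
\end{theorem}

\begin{theorem}\label{t:start}
For all $n\ge C$, $r\ge C\log n$ and $\Delta\ge n\log r$, there are an $(n,r)$-problem and a feasible start with gap at most $\Delta$, such that the gap stays at least $\Delta/200$ for $c\,n\Delta$ sweeps.
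\end{theorem}

\begin{corollary}\label{c:main}
Let $n,r\ge C$ and $\epsilon\le N^{-3}$. Consider the worst-case number of sweeps needed to reach gap $\epsilon$ on $(n,r)$-problems.
\begin{enumerate}
\item Over starts with gap at most $\Delta$, it is $\Theta(n\Delta+T\log(1/\epsilon))$ if $r\ge C\log n$ and $\Delta\ge n\log r$.
\item From the default start, it is $\Theta(T\log(1/\epsilon))$ if $r\ge n^{1/3}$ or $\epsilon\le e^{-\sqrt n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $T\log\Delta\le n\Delta+T\log(T/n)\le n\Delta+T\log(1/\epsilon)$, and $\log(c/(r^2\epsilon))\ge\frac13\log(1/\epsilon)$. In the second case also $n^2\log r\le T\log(1/\epsilon)$. Now combine the three theorems.
\end{proof}

\mysubsection{Idea of the proof}
The rest of this section proves Theorem \ref{t:upper}. The iterates may be nearly singular, so we measure their inverses in the $l_1$ norm and avoid eigenvalue bounds. If a sweep gains little, the inverse barely changes during the sweep. Each column was optimal at some moment, so all columns are nearly optimal at the end. Inequality (\ref{eq:dual}) then bounds the $l_1$ norm, and this in turn bounds the gap.

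\mysubsection{Norms and related parameters}
Rescale so that $s=1$, and relabel so that the order is $1,\dots,n$. Let $W^0,\dots,W^n=W$ be the iterates of the sweep and $X^0,\dots,X^n=X$ their inverses. Write
\[
W^j-W^{j-1}=e_j\delta_j^T+\delta_je_j^T,\qquad g_j=\log\det W^j-\log\det W^{j-1},
\]
with $(\delta_j)_j=0$. We may assume that $g=\sum_jg_j\le2^{-14}/n$. Set
\[
\nu=\|X\|_1,\qquad\mu=\min\{n,\sqrt\nu\},\qquad D=\Diag(X),\qquad|y|_M=(y^TMy)^{1/2}.
\]
Feasible matrices have diagonal entries at most $1$. Hence $D\succeq I$, $\mu\ge1$, and
\begin{equation}\label{eq:norms}
|y|_{W^\ast}\le\|y\|_1\le\sqrt\nu\,|y|_W,\qquad\|y\|_\infty\le|y|_X.
\end{equation}
The second inequality follows from $\|y\|_1\le|\sign y|_X\,|y|_W$. We also have
\begin{equation}\label{eq:mu}
X\preceq\mu D,\qquad\sum_j\frac{\|Xe_j\|_1^2}{X_{jj}}\le\mu\nu.
\end{equation}
Indeed, the entries of $D^{-1/2}XD^{-1/2}$ have magnitude at most $\min\{1,|X_{ij}|\}$, so its Frobenius norm is at most $\mu$. The $n$ numbers $\|Xe_j\|_1/\sqrt{X_{jj}}$ are each at most $\sqrt\nu$ by (\ref{eq:norms}), and their sum is at most $\nu$.

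\mysubsection{Stability of a sweep}
Let $\alpha=\delta_j^TX^je_j$. Taking $V=W^{j-1}$ in (\ref{eq:kkt}) gives $\alpha\ge0$. Also $\alpha<1/2$, because $e_j^TX^jW^{j-1}X^je_j=X^j_{jj}(1-2\alpha)$ is positive. Formula (\ref{eq:det}), applied at $W^j$ with $-\delta_j$, gives
\begin{equation}\label{eq:step}
X^j_{jj}\,|\delta_j|_{X^j}^2=(1-\alpha)^2-e^{-g_j}\le g_j.
\end{equation}
We claim that for every $j$,
\begin{equation}\label{eq:stable}
\|X^{1/2}(W-W^j)X^{1/2}\|_F\le4\sqrt{\mu g}\le\tfrac12.
\end{equation}
This is clear for $j=n$. Suppose that it holds for all $k>j$. For these $k$ we have $X\preceq2X^k$, so (\ref{eq:step}) gives
\begin{equation}\label{eq:step2}
X_{kk}|\delta_k|_X^2\le4g_k.
\end{equation}
Now $W-W^j=B+B^T$ with $B=\sum_{k>j}e_k\delta_k^T$. By (\ref{eq:mu}),
\[
\|X^{1/2}BX^{1/2}\|_F^2=\Tr(XBXB^T)\le\mu\Tr(DBXB^T)=\mu\sum_{k>j}X_{kk}|\delta_k|_X^2\le4\mu g.
\]
This proves (\ref{eq:stable}). It follows that $X^j=X^{1/2}(I+F_j)X^{1/2}$ with $\|F_j\|\le8\sqrt{\mu g}\le1$.

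The change in the inverse at step $k$ is
\[
A_k:=X^k-X^{k-1}=-X^k(e_k\delta_k^T+\delta_ke_k^T)X^{k-1}=-p_kq_k^T-\tilde q_k\tilde p_k^T,
\]
where
\[
p_k=\frac{X^ke_k}{\sqrt{X_{kk}}},\quad\tilde p_k=\frac{X^{k-1}e_k}{\sqrt{X_{kk}}},\quad
q_k=\sqrt{X_{kk}}\,X^{k-1}\delta_k,\quad\tilde q_k=\sqrt{X_{kk}}\,X^k\delta_k.
\]
The bound on $F_j$ and (\ref{eq:step2}) give $|q_k|_W^2\le16g_k$ and
\[
\sum_k\big|p_k-Xe_k/\sqrt{X_{kk}}\big|_W^2\le64n\mu g\le\mu.
\]
Note that $yy^T\preceq|y|_W^2X$ for every $y$, and that $XD^{-1}X\preceq\mu X$. With (\ref{eq:norms}) and (\ref{eq:mu}) we obtain
\begin{equation}\label{eq:pq}
\sum_k\|p_k\|_1^2\le4\mu\nu,\quad\sum_kp_kp_k^T\preceq4\mu X,\quad
\sum_k\|q_k\|_1^2\le16\nu g,\quad\sum_kq_kq_k^T\preceq16gX.
\end{equation}
The same bounds hold for $\tilde p_k$ and $\tilde q_k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tv}
\tau:=\sum_k\|A_k\|_1\le16\nu\sqrt{\mu g}.
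\end{equation}

\mysubsection{Approximate optimality}
Fix $V\in\cB$ and let $U=V-W$. Then
\[
\langle X,U\rangle=\sum_je_j^TU(X-X^j)e_j+\sum_je_j^T(V-W^j)X^je_j+\sum_je_j^T(W^j-W)X^je_j.
\]
The first sum equals $\sum_k\Tr(P_kUA_k)$, where $P_k$ projects on the first $k-1$ coordinates. The second is non-positive by (\ref{eq:kkt}). The third equals $-\sum_{j<k}X^j_{jk}(\delta_k)_j$. Since $X^k_{jk}(\delta_k)_j\ge0$ by (\ref{eq:kkt}), it is at most $\sum_{j<k}(X^k-X^j)_{jk}(\delta_k)_j$. Thus
\begin{equation}\label{eq:key}
\langle X,U\rangle\le\sum_k\Tr(P_kUA_k)+\tau\max_k\|\delta_k\|_\infty.
\end{equation}

\mysubsection{Complexity estimate}
First take $V=\Sigma+\rho\sign(X)$. The entries of $U$ and of the $\delta_k$ have magnitude at most $2\rho$. By (\ref{eq:dual}), (\ref{eq:tv}) and (\ref{eq:key}),
\begin{equation}\label{eq:nu}
\rho\nu-n\le\langle X,U\rangle\le4\rho\tau\le64\rho\nu\sqrt{ng}\le\rho\nu/2.
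\end{equation}
Hence $\nu\le2n/\rho\le2N$, and $\mu\nu\le3T$.

Next take $V=W^\ast$ and let $\phi=\langle X,U\rangle$. By concavity, $\gap(W)\le\phi$. Since $X-X^\ast=XUX^\ast$ and $\langle X^\ast,U\rangle\ge0$, we have $\langle UX^\ast U,X\rangle\le\phi$. With (\ref{eq:pq}) this gives
\[
\sum_k|Up_k|_{X^\ast}^2\le4\mu\phi,\qquad\sum_k|U\tilde q_k|_{X^\ast}^2\le16g\phi.
\]
Coordinate projections do not increase the $l_1$ norm, so (\ref{eq:norms}) gives
\[
|\Tr(P_kUA_k)|\le|(P_kq_k)^TUp_k|+|(P_k\tilde p_k)^TU\tilde q_k|
\le\|q_k\|_1|Up_k|_{X^\ast}+\|\tilde p_k\|_1|U\tilde q_k|_{X^\ast}.
\]
These terms sum to at most $16\sqrt{\mu\nu g\phi}$. Also $\|\delta_k\|_\infty\le2\sqrt g$, by (\ref{eq:norms}) and (\ref{eq:step2}). So (\ref{eq:key}) gives $\phi\le16\sqrt{\mu\nu g\phi}+32\mu\nu g$, and therefore
\[
\gap(W)\le\phi\le320\mu\nu g\le1000\,Tg.
\]
Every sweep thus either lowers the gap by $2^{-14}/n$ or divides it by at least $1+1/(1000T)$. This proves Theorem \ref{t:upper}. \qed

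\medskip
The stopping rule of \cite{BdEG05} tests the duality gap. By (\ref{eq:nu}), this is at most $128n\sqrt{ng}$, so it is at most $\epsilon\le1$ one sweep after the gap reaches $2^{-14}\epsilon^2/n^3$. It is also at least $\gap(W)$. Corollary \ref{c:main} therefore holds for that rule as well.

\section{Worst-Case Problems}\label{s:rate}

\mysubsection{Idea of the construction}
We prove Theorem \ref{t:rate}, with $\rho=1$. We take two copies of a problem that is solved in one sweep, and couple them weakly. From then on each update is a Gibbs sampling step, so the covariance between the copies follows a Gauss--Seidel iteration (see \cite{GS89} for this correspondence). Two effects slow it down. A large number of leaves pins the average of a clique of hubs. The clique also contains an all-ones block, which makes Gauss--Seidel rotate much faster than it contracts; this second effect is due to Sun and Ye \cite{SY21}. A third group of variables, the templates, steers the first sweep.

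\mysubsection{The data}
Let $b=1/10$, let $\kappa$ be a small absolute constant, and set
\[
R=r/3,\quad\ell=\lfloor n/4\rfloor,\quad u=\min\{R,\kappa^2\ell\},\quad k=3\lceil\sqrt{\ell u}\,\rceil,\quad m=3k,\quad t=\frac{\ell b^2}{3m^2}.
\]
Then $u\le R$, $u/k\le\kappa$, $tu\asymp1$ and $R\ell k\asymp T$. We write $o(1)$ for terms that tend to zero as $u\to\infty$ and $u/k\to0$, uniformly in $R\ge u$. They are as small as needed once $\kappa$ is fixed small and $n,r$ are large.

One copy consists of $m$ hubs $H$, then $m$ templates $G$, then $\ell$ leaves $A$, updated in this order. The hubs form nine consecutive segments of length $k/3$, with types
\[
1,2,3,\quad2,3,1,\quad3,1,2.
\]
Template $i$ has the type of hub $i$. Let $E_{ij}$ be $1$ if $i$ and $j$ have the same type and $0$ otherwise, and let $J$ denote an all-ones matrix. Set
\[
\Gamma=uI+RE,\qquad\Omega=\Gamma+uI,\qquad q=b(2u+Rk)/m=bR/3+o(1).
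\]
The data for one copy is the symmetric matrix
\[
\Sigma^\circ=\BP\Omega-J&b\Gamma-2bE+(1+2b)I&(q+1)J\\ \ast&b^2\Gamma-I&b(q+1)J\\ \ast&\ast&(bq+\frac12)J+\frac32I\EP.
\]

We claim that $\Sigma^\circ\succeq I$. The multiples of $I$ in these blocks form a matrix $\succeq I$ for large $u$, because $\left(\begin{smallmatrix}2&b\\b&b^2\end{smallmatrix}\right)\succ0$. The rest of the quadratic form depends only on the type sums $y_H,y_G\in\mathbb R^3$ and on the leaf sum $y_A$. With $y=y_H+by_G$, it equals
\[
R|y|^2+4|y_H|^2-(\ones^Ty_H)^2-4y_H^Ty+2(q+1)y_A\ones^Ty+(bq+\tfrac12)y_A^2.
\]
The first four terms sum to at least $(R-4)|y|^2$. The claim follows from
\[
(R-4)(bq+\tfrac12)-3(q+1)^2=\big(\tfrac12-\tfrac43b^2-2b+o(1)\big)R>0.
\]

\mysubsection{The first sweep}
Let $\Lambda=\Sigma^\circ_{HG}-E=(bu+1.2)I+(bR-1.2)E$ and $B=\Lambda\Omega^{-1}$. Since $E^2=kE$, we have $B=\alpha_0I+(\alpha_1-\alpha_0)E/k$, where
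\[
\alpha_0=\frac{bu+1.2}{2u}=\frac b2+o(1),\qquad
b-\alpha_1=\frac{bu+1.2(k-1)}{2u+Rk}=\frac{1.2+o(1)}{R}.
\]
So $B$ is positive on pairs of the same type and zero elsewhere. Multiplying out gives
\[
bB\Gamma=\alpha_0bu\,I+(b^2R-0.12+o(1))E,\qquad B\Lambda=2\alpha_0^2u\,I+(b^2R-0.24+o(1))E.
\]
We now check with Lemma \ref{l:kkt} that the first sweep from $\Sigma^\circ+I$ consists of the following regressions.
\begin{enumerate}
\item \emph{Hub $i$ is regressed on template $i$, with coefficient $1/b$.} Its covariance with template $j$ becomes $b\Gamma_{ij}$. This is the lower bound for $j=i$, and is within $2b$ of the center of the box otherwise. Its covariances with the leaves stay at $q+1$. Its covariance with hub $j$ becomes $\Gamma_{ij}-2E_{ij}$ for $j>i$ and $\Gamma_{ij}$ for $j<i$. Both lie in the allowed interval $[\Gamma_{ij}-2,\Gamma_{ij}]$. When all hubs are done, their covariance matrix is $\Omega$.
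\item \emph{Template $i$ is regressed on the hubs, with row $i$ of $B$.} Its covariances with the hubs become row $i$ of $\Lambda$, which is at the lower bound on the support of $B$ and at the center elsewhere. Those with later and earlier templates are entries of $bB\Gamma$ and $B\Lambda$ respectively, within $0.24+o(1)$ of the center. Those with the leaves are $\alpha_1(q+1)$, within $0.04+o(1)$ of the center.
\item \emph{Each leaf is regressed on all hubs, with coefficients $b/m$.} Its covariances with the hubs become $q$, the lower bound. Those with the templates are $\alpha_1q$, within $0.14+o(1)$ of the center. Those with later and earlier leaves are $b(q+1)$ and $bq$, within $1/2$ of the center.
\end{enumerate}

Call the result $W^\circ$, and let $\Theta$ be its inverse. Given the hubs, the templates and leaves are independent, with variances $\psi=(\frac12+o(1))b^2u$ and $3$. Hence $\Theta$ is diagonal on $G\cup A$, and
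\[
\Theta_{HH}=\Omega^{-1}+B^2/\psi+tJ,\qquad\Theta_{GH}=-B/\psi,\qquad\Theta_{AH}=-\frac{b}{3m}J.
\]
The entries of $\Omega^{-1}$ are at least $-1/(2uk)$, so those of $\Theta_{HH}$ are at least $t/2$. Thus $W^\circ_{ij}=\Sigma^\circ_{ij}+\sign\Theta_{ij}$ wherever $\Theta_{ij}\ne0$. All other entries of $W^\circ$ are at distance at least $1/2$ from their bounds. By Lemma \ref{l:kkt}, every later update of a variable $j$ has coefficients $\beta_i=-\Theta_{ij}/\Theta_{jj}$ and leaves $W^\circ$ unchanged.

\mysubsection{A slow mode}
With these coefficients, $w_j\leftarrow\beta^Tw_{-j}$ is a Gauss--Seidel step for $\Theta$. It is an orthogonal projection for the norm $(w^\ast\Theta w)^{1/2}$. For $v\in\mathbb C^m$, let $\hat v=(v,\,Bv,\,(b/m)Jv)$. Then $\Theta\hat v=(\Omega^{-1}v,0,0)$. So a Gauss--Seidel sweep preserves vectors of this form, and replaces $v$ by
\[
v-(\Omega L)^{-1}v,
\]
where $L$ is the lower triangle of $\Theta_{HH}$, including the diagonal.

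Let $L_0$ be the lower triangle of $J$, and let $\Pi=E/k$, an orthogonal projection. The absolute row sums of $\Omega^{-1}+B^2/\psi$ are $O(1/u)$, so $\|L-tL_0\|=O(t)$. Since $u\le R$,
\[
\frac{\Omega L}{Rtk^2}=\Big(\Pi+\frac{2u}{Rk}I\Big)\Big(\frac{L_0}{k}+O(1/k)\Big)=\frac{\Pi L_0}{k}+O(1/k)
\]
in operator norm. Take an orthonormal basis that begins with the three normalized type indicators. Counting pairs of segments, we find that in this basis
\[
\frac{\Pi L_0}{k}=\BP Z&O(1)\\0&0\EP,\qquad
Z=\frac12J+\frac1{2k}I+\frac1{18}\BP0&-1&1\\1&0&-1\\-1&1&0\EP.
\]
The matrix $Z$ is circulant, with eigenvalues $\frac32+\frac1{2k}$ and $\pm{\rm i}\frac{\sqrt3}{18}+\frac1{2k}$. So $\Pi L_0/k$ is diagonalized by a matrix of bounded condition number. Its non-zero eigenvalues are simple and uniformly separated from the rest of the spectrum, and the corresponding unit eigenvectors have all entries of modulus $m^{-1/2}$. Perturbing a simple eigenvalue gives a unit vector $v$ with $\Omega Lv=\lambda v$ and
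\[
\lambda=Rtk^2\Big({\rm i}\frac{\sqrt3}{18}+O(1/k)\Big),\qquad|v_i|=m^{-1/2}+O(1/k).
\]
A sweep multiplies $\hat v$ by $\theta=1-1/\lambda$, and
\begin{equation}\label{eq:theta}
|\theta|^2\ge1-\frac{2\re\lambda}{|\lambda|^2}\ge1-\frac{C}{Rtk^3}\ge1-\frac CT.
\end{equation}
Moreover $(I-\Pi)v=(2u/\lambda)(I-\Pi)Lv$ has norm $O(u/(Rk))$, so $v^\ast\Omega^{-1}v=O(1/(Rk))$. We rescale $v$ so that $\hat v^\ast\Theta\hat v=v^\ast\Omega^{-1}v=1$. Then $|v_i|^2\ge cr$ for every hub $i$.

\mysubsection{Coupling two copies}
Let $y$ be supported on the templates, with $y_G=b(\Sigma^\circ_{GG})^{-1}v$, and let $w=\Sigma^\circ y$. Then $w_G=bv$. Since $\Sigma^\circ_{GG}\succeq b^2\Omega/4$, we have $y^\ast\Sigma^\circ y\le4$, and so $ww^\ast\preceq4\Sigma^\circ$. Our problem is
\[
\Sigma=\BP\Sigma^\circ&\frac1{8r}\re(ww^\ast)\\[2pt] \frac1{8r}\re(ww^\ast)&\Sigma^\circ\EP\succeq\tfrac12I,
\]
padded to size $n$. It has $s=2u+R\le r$. We update the first copy and then the second.

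We claim that each copy performs the regressions described above. Under these regressions, the block between the copies is always $\frac1{8r}\re(w_1w_2^\ast)$. Here $w_1$ and $w_2$ start at $w$, and each update acts linearly on the vector of its own copy. The first sweep replaces the entries of $w$ by those of $\hat v$, one at a time. Later steps keep the $\Theta$-norm at most $1$. So the entries of $w_1$ and $w_2$ have squared modulus at most $4r$ in the first sweep, and at most $r$ afterwards. The entries between the copies, including those of $\Sigma$, thus have magnitude at most $1/2$, and at most $1/8$ after the first sweep. They stay in the box, and Lemma \ref{l:kkt} proves the claim.

After $K\ge1$ sweeps, the covariance between the two copies of any hub $i$ is therefore
\begin{equation}\label{eq:cross}
\frac{1}{8r}|\theta|^{2(K-1)}|v_i|^2\ge c\,e^{-CK/T},
\end{equation}
by (\ref{eq:theta}). The corresponding entry of $W^\ast$ is zero. With (\ref{eq:gaplow}), this proves Theorem \ref{t:rate}. \qed

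\mysubsection{Recovering structure}
Implementations often read the graph from the coefficients $\beta$ and not from $W^{-1}$. In the problem above, these coefficients are correct from the second sweep on. One more variable makes them converge equally slowly.

\begin{proposition}
For $n,r\ge C$ and $\epsilon\le N^{-C}$, there is an $(n,r)$-problem with the following property. In each of the first $c\,T\log(1/\epsilon)$ sweeps from the default start, the last variable has a coefficient of magnitude at least $\epsilon$ at a position where $X^\ast$ vanishes.
\end{proposition}

\begin{proof}
Let $\eta=\sqrt\epsilon$, and let $P$ denote quantities bounded by a fixed power of $N$. Let $z,z'$ be the last hubs of the two copies. Add a last variable $x$ with $\Sigma_{xx}=10$, $\Sigma_{xz}=1+\eta$ and $\Sigma_{xz'}=-1$. Give it covariance $b$ with the template of $z$, and $0$ with the other variables. The matrix $\Sigma$ stays positive semidefinite. Near zero, the only constraints on the row of $x$ are $W_{xz}\ge\eta$ and $W_{xz'}\le0$. At the optimum the copies are independent and $x$ is attached to $z$ alone, so $X^\ast_{xz'}=0$.

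The first sweep of the two copies is unchanged. It sets $W_{xz}=1$ and $W_{xz'}=0$, and it puts the other covariances of $x$ in $[0,b]$. Let $\gamma=W_{zz'}$. Whenever $0<\gamma\le1/4$, Lemma \ref{l:kkt} shows that $x$ is regressed on $(z,z')$, with coefficients
\[
\frac{\eta\,(W_{zz},\,-\gamma)}{W_{zz}^2-\gamma^2}.
\]
Its covariances with the other variables are then $O(\eta)$.

Consider a later sweep that starts with both copies equal to $W^\circ$. Gauss--Seidel steps keep the covariances of $x$ below $P\eta$. The usual regression can then fail only at $z$ or $z'$, by violating the constraint with $x$. In that case add $x$ as a regressor, put that entry at its bound, and keep the covariances with the usual regressors. The coefficient of $x$ is the required correction divided by a Schur complement larger than $1$. It therefore has the right sign, and size at most $P\eta$. The other coefficients have size at least $1/P$ and change by at most $P\eta$, so they keep their signs. The remaining entries differ from those of the usual step by at most $P\eta$, so they stay in the box. The hubs still have covariance $\Omega$, and the usual regressions of the templates and leaves restore $W^\circ$ exactly.

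Each sweep thus adds errors of size $P\eta$ to the block $Y$ between the copies. Gauss--Seidel steps on either side do not increase the norm $\|\Theta^{1/2}Y\Theta^{1/2}\|_F$, so the error after $K$ sweeps is at most $KP\eta$. For $K\le cT\log(1/\epsilon)$, induction and (\ref{eq:cross}) show that $Y$ stays in the box and that $c\epsilon^{1/4}\le\gamma\le1/4$ at every update of $x$. The coefficient of $z'$ then has magnitude at least $c\epsilon^{3/4}/r^2\ge\epsilon$.
\end{proof}

\section{Worst-Case Starting Points}\label{s:start}

\mysubsection{Idea of the construction}
We prove Theorem \ref{t:start}, again with $\rho=1$. The start is nearly singular on a subspace of dimension $40$. The variables come in $m$ groups of $40$. Updating a group diagonalizes the small part of $W$ in a basis attached to that group. Consecutive bases differ by $O(1/m)$, so each group enlarges the small part only by a factor $1+O(1/m^2)$. The same second-order effect lets frequent measurements steer a quantum state \cite{AV80}. The main difficulty is to meet the sign conditions of Lemma \ref{l:kkt} while keeping $\Sigma\succeq0$.

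\mysubsection{The bases}
Let $Q$ be a symmetric conference matrix of order $10$ \cite{Pal33}: it has zero diagonal, entries $\pm1$ elsewhere, and $Q^2=9I$. Let $Q_\pm=(I\pm Q/3)/2$ be its spectral projections, let $L=100$, and set
\[
F=\BP LQ_+&Q_-/L\\Q_-/L&LQ_+\EP,\quad
F^{-1}=\BP Q_+/L&LQ_-\\LQ_-&Q_+/L\EP,\quad
Z=\BP I+Q&I-Q\\I-Q&I+Q\EP.
\]
Both $F$ and $F^{-1}$ have sign pattern $Z$, which has no zero entries, and $\|Z\|=6$. All three matrices commute with $\hat Q=Q\oplus Q$. On the eigenspace where $\hat Q=\pm3$, the matrix $F$ multiplies norms by $L^{\pm1}$.

Let $m$ be the largest odd integer with $40m\le n/2$. Let $\Xi$ be the $20\times20$ skew-symmetric matrix with ones above the diagonal. Set $O_j=\exp(j\Xi/m^2)$, $t_j=\pi j/m$ and
\[
B_j=\BP\cos t_j\,I&-\sin t_j\,I\\ \sin t_j\,I&\cos t_j\,I\EP\BP O_j&0\\0&FO_j\EP.
\]
With $t=t_l-t_j$, we have
\begin{equation}\label{eq:BB}
B_j^{-1}B_l=\BP\cos t\;O_j^TO_l&-\sin t\;O_j^TFO_l\\ \sin t\;O_j^TF^{-1}O_l&\cos t\;O_j^TO_l\EP.
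\end{equation}
The groups are indexed by $0\le j<m$. For two distinct groups and large $m$, all entries of (\ref{eq:BB}) have magnitude at least $cm^{-3}$; here we use that $m$ is odd. Their sign pattern is
\[
S_{jl}=\BP\chi(I+\sigma\Xi)&-\sigma Z\\ \sigma Z&\chi(I+\sigma\Xi)\EP,\qquad\sigma=\sign(l-j),\quad\chi=\sign\cos t.
\]
Note that $S_{lj}=S_{jl}^T$. We complete these blocks to a symmetric matrix $S$ by setting
\[
S_{jj}=(I+0.9\hat Q)\oplus(I-0.9\hat Q).
\]

\mysubsection{A negative subspace}
Give weight $\omega_0=1$ to group $0$, weight $1/2$ to the two middle groups $(m\pm1)/2$, and weight $\omega_j=m^{-2}$ to the others. Let $Y$ be the $40m\times40$ matrix with row blocks $\omega_jB_j^T$, and let $\Pi$ be the orthogonal projection on its range. Then $cI\preceq Y^TY\preceq CI$, and $\|x\|_1\le C|x|$ on that range.

We claim that $Y^TSY\preceq-cI$ for large $m$. In the limit $m\to\infty$, only the three heavy groups contribute. For $\xi=(\xi_1,\xi_2)$, the vector $Y\xi$ equals $(\xi_1,F\xi_2)$ on group $0$, and tends to $\frac12(\xi_2,-F\xi_1)$ on each middle group. The two blocks of $S$ from group $0$ to the middle groups have opposite $\chi$, so they average to $\left(\begin{smallmatrix}0&-Z\\Z&0\end{smallmatrix}\right)$. The four blocks among the middle groups average to $(I+0.45\hat Q)\oplus(I-0.45\hat Q)$. Hence $\xi^TY^TSY\xi$ tends to $f_{0.9,\,0.45}(\xi_1)+f_{0.45,\,0.9}(\xi_2)$, where
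\[
f_{a,a'}(x)=x^T(I+a\hat Q)x+(Fx)^T(I-a'\hat Q)Fx+2x^TZFx.
\]
Both forms split over the two eigenspaces of $\hat Q$. On unit vectors in those spaces they are at most $4-0.35L^2+12L$ and $-0.35+4/L^2+12/L$ respectively. Both numbers are negative, which proves the claim.

\mysubsection{The data}
The matrix $S$ is block Toeplitz. Its sequence of blocks is bounded and changes value only $O(1)$ times. By summation by parts, its symbol satisfies $\|\hat S(\vartheta)\|\le C\min\{m,1/|\vartheta|\}$ on $[-\pi,\pi]$. Define $M$ by
\[
x^TMx=|x|^2+\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat S(\vartheta)\|\,\Big|\sum_jx_je^{{\rm i}j\vartheta}\Big|^2d\vartheta,
\]
where $x_j$ is the block of $x$ in group $j$. Then $M\succeq S$, $M\succeq I$, and the diagonal of $M$ is $O(\log m)$. Let
\[
W^\infty=(I-\Pi)(M+C\,S\Pi S)(I-\Pi).
\]
Write $x_0=\Pi x$ and $x_1=x-x_0$. By the claim,
\[
x^TSx\le-c|x_0|^2+2|x_0|\,|\Pi Sx_1|+x_1^TMx_1\le x^TW^\infty x.
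\]
So $W^\infty\succeq S$. Also $W^\infty\succeq I-\Pi$ and $W^\infty Y=0$. The diagonal of $W^\infty$ is $O(\log m)$, because the bound $\|x\|_1\le C|x|$ on the range of $\Pi$ gives $|\Pi Se_i|\le C$ and $\|(I-\Pi)e_i\|_1\le C$.

With $\epsilon_0=e^{-\Delta/80}$, our start and our problem are
\[
W^0=W^\infty+\epsilon_0\Pi,\qquad\Sigma=W^0-S\succeq0,
\]
padded to size $n$. We have $s\le C\log n\le r$, and $W^0$ is feasible. Its entries between groups are at the bounds prescribed by $S$. Its off-diagonal entries within groups are at distance at least $0.1$ from the bounds. Since $\det W^0\ge\epsilon_0^{40}$,
\[
\gap(W^0)\le40m\log r+\Delta/2\le\Delta.
\]

\mysubsection{Slow escape}
We update the groups in the order $0,\dots,m-1$. Here $P$ denotes quantities bounded by a fixed power of $m$. Let $W=W^\infty+U$ be the iterate before group $j$ is updated. Suppose that its entries between groups still have their initial values, and that $\|U\|\le m^{-C}$. Let $z$ have covariance $W$, and set
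\[
\zeta=Y^Tz=\sum_l\omega_lB_lz_l,\qquad A=Y^TWY=Y^TUY.
\]
Thus $\zeta$ has covariance $A$, and the covariance between $z$ and $\zeta$ is $UY$.

If a vector $x$ vanishes on group $j$, then $|\Pi x|\le P|(\Pi x)_j|\le P|(I-\Pi)x|$. So the covariance matrix of the other groups has smallest eigenvalue at least $1/P$. Now regress
\[
z_j=\omega_j^{-1}B_j^{-1}\Big(\zeta-\sum_{l\ne j}\omega_lB_lz_l\Big)
\]
on the other groups. The coefficients are $-(\omega_l/\omega_j)B_j^{-1}B_l$, up to an error of size $P\|U\|$, so their signs are $-S_{jl}$. The residual covariance is
\[
V=\omega_j^{-2}B_j^{-1}(A-R)B_j^{-T},\qquad\text{where }0\preceq R\preceq A,\quad\|R\|\le P\|U\|^2.
\]
Applied one variable at a time, these regressions keep all entries between groups and replace $V$ by $\Diag V$. They move $W$ by at most $P\|A\|$, so they stay in the box. By Lemma \ref{l:kkt}, they are the actual updates. The new value of $A$ is
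\[
A+\omega_j^2B_j(\Diag V-V)B_j^T\ \preceq\ R+B_j\Diag(B_j^{-1}AB_j^{-T})B_j^T.
\]
By (\ref{eq:BB}), each row of $B_j^{-1}B_{j-1}$ has squared norm at most $1+L^2\pi^2/m^2$. So if $A\preceq a\,B_{j-1}B_{j-1}^T$ before the group is updated, then afterwards
\[
A\preceq\big((1+L^2\pi^2/m^2)\,a+P\|U\|^2\big)\,B_jB_j^T.
\]
The matrix $B_jB_j^T$ has period $m$ in $j$, so this step also applies between sweeps.

Let $a_i=C\epsilon_0\big(1+(L^2\pi^2+1)/m^2\big)^i$. After $i$ group updates, induction gives $A\preceq a_iB_{i-1}B_{i-1}^T$ and
\[
\|U\|\le\epsilon_0+P\sum_{i'<i}a_{i'}\le Pa_i.
\]
The induction continues as long as $a_i\le m^{-C}$, since then $P\|U\|^2\le a_i/m^2$. During the first $c\,n\Delta$ sweeps we have $a_i\le Ce^{-\Delta/160}$, which is small enough because $\Delta\ge n$. Hence $\lambda_{\min}(W)\le Ce^{-\Delta/160}$ during that time, and (\ref{eq:gaplow}) gives $\gap(W)\ge\Delta/200$ for large $n$. This proves Theorem \ref{t:start}. \qed

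\section{Random Order}\label{s:random}

We now draw each column independently and uniformly at random. A sweep then means $n$ updates.

\begin{theorem}
On an $(n,r)$-problem, from a feasible start with gap at most $\Delta\le N$, the expected gap after $K$ sweeps is at most $\Delta e^{-K/(32N)}$. Conversely, for $n,r\ge C$ there is an $(n,r)$-problem on which the expected gap after $K$ sweeps from the default start is at least $c\,r^{-2}e^{-CK/N}$, for every $K$.
\end{theorem}

For $\epsilon\le N^{-3}$, the random order therefore needs $\Theta(N\log(1/\epsilon))$ sweeps from the default start in the worst case. Its worst-case rate is better than the cyclic one by a factor of order $\min\{\sqrt{nr},n\}$.

\mysubsection{Upper bound}
Take $s=1$. Let $W$ be feasible, $X=W^{-1}$ and $\nu=\|X\|_1$. Let $g_j$ be the gain from updating $j$ at $W$, and suppose that $g=\sum_jg_j<1/32$. For $V\in\cB$, $U=V-W$ and $t\in[0,1]$, compare the update of $j$ with the move $\delta=tUe_j$. By (\ref{eq:det}) and $e^{g_j}-1\le2g_j$,
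\[
2g\ge2t\langle X,U\rangle-t^2\nu\max_j|Ue_j|_X^2.
\]
If $\nu>2n/\rho$, take $V$ as in (\ref{eq:dual}) and $t=1/(8\rho\nu)$. Then $\langle X,U\rangle\ge\rho\nu/2$ and $|Ue_j|_X^2\le4\rho^2\nu$, which gives the contradiction $2g\ge1/16$. So $\nu\le2N$.

Next take $V=W^\ast$ and $t=1/\nu$. Since $e_je_j^T\preceq X^\ast$, we have $|Ue_j|_X^2\le\langle UXU,X^\ast\rangle\le\langle X,U\rangle$. Hence $2g\ge\langle X,U\rangle/\nu\ge\gap(W)/(2N)$.

In all cases $g\ge\min\{1/32,\gap(W)/(4N)\}$. When the gap is at most $N$, this gives $g\ge\gap(W)/(32N)$. One update gains $g/n$ in expectation, and the upper bound follows.

\mysubsection{Lower bound}
Take $\rho=1$ and two stars, each with a hub $h$ and $\ell=\lfloor n/2\rfloor-1$ leaves. Within a star, for distinct leaves $j,k$, set
\[
\Sigma_{hh}=r-1,\quad\Sigma_{hj}=r/4+1,\quad\Sigma_{jk}=r/16+1,\quad\Sigma_{jj}=r/16+2.
\]
This block is positive semidefinite, since $(r-1)(r/16+1)\ge(r/4+1)^2$. Let $w$ be its hub column divided by $r-1$, and put $\frac12ww^T$ between the stars. Then $\Sigma\succeq0$.

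Suppose that each leaf is regressed on its hub, with coefficient $1/4$. Suppose also that each hub is regressed on the $i\ge1$ leaves of its star that have already been updated, with equal coefficients $4\theta_i/i$, where
\[
\theta_i=1-\frac{3}{3+ir/16}\ge1-\frac{48}{ir}.
\]
Then a hub and an updated leaf have covariance $r/4$, the lower bound, and two updated leaves have covariance $r/16$. As in section \ref{s:rate}, the block between the stars is $\frac12w_1w_2^T$, and each vector evolves linearly from $w$. In each star, the hub entry $w_h$ and the numbers $4w_j$ for updated leaves $j$ lie between $1$ and the product of the factors $\theta_i$ used so far. A leaf that has not yet been updated has covariances $(r/4+1)w_h$ and $(r/4+1)w_j$ with those variables.

All these entries lie in the box provided that the product is at least $1-4/(r+4)$ until every leaf has been updated. By Lemma \ref{l:kkt}, our description is therefore correct under two conditions: no hub is updated when $i=0$, and $\sum1/i\le1/24$ over the hub updates with $i<\ell$. In each star the first fails with probability $1/(\ell+1)$. The sum has expectation
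\[
\sum_{i=1}^{\ell-1}\frac1{i(\ell-i)}=O\Big(\frac{\log\ell}{\ell}\Big).
\]
So for large $n$, both conditions hold in both stars with probability at least $3/4$.

By Markov's inequality, $K$ sweeps contain at most $8K$ hub updates with probability at least $3/4$. With probability at least $1/2$, the covariance between the two hubs is then at least $c\,\theta_\ell^{8K}\ge ce^{-CK/N}$. This entry of $W^\ast$ is zero, and (\ref{eq:gaplow}) completes the proof. \qed

\end{document}
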